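# The optimal number of stopping tests for triple hierarchical variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Liou, Wen and Lo solve a triple hierarchical variational inequality with an inverse-strongly monotone upper mapping by a double loop. Their inner loop is ended by a test involving the projection onto the unknown lower-level solution set. We determine how many such tests a deterministic method needs when evaluations of the given mappings, and of the projection onto the common fixed point set, are free. Let $R$ bound the initial distance to the solution set and the length of the first forward step. In an infinite-dimensional Hilbert space, the worst-case number of tests needed to reach a residual $\varepsilon\le R/48$ has exact order $\sqrt{R/\varepsilon}$. The order is unchanged if the tests are replaced by exact projections, and also if they are replaced by arbitrary yes/no questions. The upper bound comes from predicting squared distances along an inexact Douglas–Rachford orbit, so that a projection costs a bounded number of tests on average. We also obtain a strongly convergent method that needs no hypothesis on its iterates.

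**Keywords:** Triple hierarchical variational inequality, stopping test, oracle complexity, Douglas–Rachford method, inverse-strong monotonicity.

**2020 MSC:** 47J20, 47J25, 65K15, 68Q17.

## 1. Introduction

We work in a real Hilbert space $H$. For a nonempty closed convex set $K\subset H$ and a mapping $G:H\to H$, write $P_K$ for the metric projection and
$$VI(K,G)=\{x\in K:\langle Gx,y-x\rangle\ge0\ \ \forall y\in K\}.$$
Following Iiduka [9], Ceng, Liou, Wen and Lo [6] studied the next problem.

**Problem 1.1** ([6, Problem 3.1]). Suppose that

- (H1) $T_1,\dots,T_N:H\to H$ are nonexpansive and $C:=\bigcap_i\operatorname{Fix}(T_i)\neq\emptyset$;
- (H2) $B:H\to H$ is monotone and $L$-Lipschitz;
- (H3) $A:H\to H$ is $\beta$-inverse-strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$;
- (H4) the sets $S:=VI(C,B)$ and $\Omega:=VI(S,A)$ are nonempty.

Find a point of $\Omega$.

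Their Algorithm 3.2 adopts the double loop of Anh, Kim and Muu [2]. In the $k$th outer step, an inner iteration starts from a point $x_{k,0}$ and runs until
$$\|x_{k,j+1}-P_Sx_{k,0}\|\le\bar\epsilon_k.\tag{1.1}$$
Under additional hypotheses on the iterates, [6, Theorems 3.10 and 3.11] give strong convergence to the point of $VI(\Omega,\Gamma)$, for certain strongly monotone mappings $\Gamma$. The proofs pass through a projection residual [6, Lemma 3.9], which for step size $\beta$ is
$$r(x):=\|x-P_S(x-\beta Ax)\|.$$
It vanishes exactly on $\Omega$ and bounds the distance from $x$ to $S$.

The test (1.1) is the only operation of that algorithm which refers to the unknown set $S$. We ask how far its use can be reduced.

A *method* is a deterministic rule that chooses its next action from the answers received so far. It knows $\beta$ and $L$. As in [6], it may evaluate $T_i$, $P_C$, $B$ and $A$, and these evaluations are free. It is charged for calls to one of three oracles:

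- **test:** given $x,z\in H$ and $t>0$, say whether $\|x-P_Sz\|\le t$;
- **projection:** given $z\in H$, return $P_Sz$;
- **question:** given any set of instances, say whether the present instance belongs to it.

Let $\mathcal P(R)$ be the class of instances with $\operatorname{dist}(0,\Omega)\le R$ and $\beta\|A0\|\le R$. A method *$\varepsilon$-solves* $\mathcal P(R)$ if, on every such instance, it stops after finitely many actions and returns $x$ with $r(x)\le\varepsilon$.

**Theorem 1.2.** *There is an absolute constant $c$ with the following property. Let $H$ be infinite-dimensional and $0<\varepsilon\le R/48$. For each of the three oracles, the least worst-case number $Q$ of calls made by a deterministic method that $\varepsilon$-solves $\mathcal P(R)$ satisfies*
$$\tfrac17\sqrt{R/\varepsilon}\le Q\le c\sqrt{R/\varepsilon}.$$
*The upper bound holds in every dimension.*

Thus the best uniform residual after $q$ tests has order $R/q^2$. Up to a constant factor, the one-bit test (1.1) is as useful as the whole projection, and no other one-bit test is better. We claim no bound on the number of free evaluations.

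Algorithm 3.2 of [6] does not attain this order. Take $T_i=B=I$ and $A=0$, so that $r(x)=\|x\|$. With anchor $u\ne0$, its last step gives $\alpha_k\|u\|\le\|x_{k+1}\|+\|x_k\|+\bar\epsilon_k$. Its parameters satisfy $\sum\alpha_k=\infty$ and $\sum\bar\epsilon_k<\infty$. Hence $\sum r(x_k)=\infty$, although every outer step uses a test.

To our knowledge the number of tests has not been studied before. Neumann [14] showed that convergence rates of fixed point iterations cannot be computed from the mapping. Zhang, Chen, Xu and Zhang [17] showed that no prescribed number of zero-respecting first-order steps approximates the value of every convex bilevel problem. Recent complexity bounds for hierarchical variational inequalities, such as [7], count iterations and measure feasibility by gap functions.

With exact projections, Halpern's iteration for $P_S(I-\beta A)$ needs $O(R/\varepsilon)$ steps [11]. This is optimal when only that composite mapping is accessible [15]. Giselsson's contraction estimate [8] for the Douglas–Rachford method [12], combined with regularization, yields $O(\sqrt{R/\varepsilon}\log(R/\varepsilon))$ projections. Simulating each projection by bisection costs a second logarithm. We remove the first logarithm with Allen-Zhu's recursive regularization [1]. The main new step, in Lemmas 2.3 and 3.6, removes the second.

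The lower bounds use resisting oracles [13]. The example for projections combines a chain construction for proximal oracles, as in [16], with the sparsity bound on a simplex [10]. The example for questions uses the dyadic decomposition familiar from the Rademacher–Menshov theorem, and the simulation of all answer strings from bounded query theory [4]. In both, the added difficulty is to withstand arbitrarily many exact evaluations of $B$.

## 2. Preliminaries

Replacing $A$ by $\beta A$ and $B$ by $B/L$, we assume from now on that $\beta=L=1$. Then $A$ and $I-A$ are nonexpansive. We write $I-z$ for the mapping $x\mapsto x-z$. Constants in $O(\cdot)$ are absolute unless stated otherwise. Standard facts about projections, resolvents and proximal mappings can be found in [3].

**Lemma 2.1.** *Let $K$ be nonempty, closed and convex. Let $G$ be monotone and Lipschitz, and let $\Gamma$ be $\eta$-strongly monotone and $\kappa$-Lipschitz.*

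1. *$VI(K,G)=\{x\in K:\langle Gy,y-x\rangle\ge0\ \forall y\in K\}$. This set is closed and convex, and it is nonempty if $K$ is bounded.*
2. *$VI(K,\Gamma)$ consists of the fixed point of the contraction $P_K(I-\eta\kappa^{-2}\Gamma)$. It can therefore be computed to any prescribed accuracy from finitely many values of $\Gamma$ and sufficiently accurate values of $P_K$.*
3. *Suppose $VI(K,G)\ne\emptyset$, and let $v_j\in VI(K,G+\Gamma/j)$. Then $\langle\Gamma v_j,y-v_j\rangle\ge0$ for all $y\in VI(K,G)$, and $v_j$ converges strongly to the point $v^*$ of $VI(VI(K,G),\Gamma)$.*

*Proof.* Parts 1 and 2 are classical. Part 3 goes back to Browder [5], and we recall the argument. For $y\in VI(K,G)$ we have $j^{-1}\langle\Gamma v_j,y-v_j\rangle\ge\langle Gv_j,v_j-y\rangle\ge0$. Taking $y=v^*$ gives
$$\eta\|v_j-v^*\|^2\le\langle\Gamma v^*,v^*-v_j\rangle.$$
So $\{v_j\}$ is bounded. For $y\in K$ we have $\langle Gy,y-v_j\rangle\ge-j^{-1}\langle\Gamma v_j,y-v_j\rangle\to0$. Hence all weak cluster points lie in $VI(K,G)$, and the right side of the display has nonpositive upper limit. □

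Put $P=P_S$, $n(z)=z-Pz$ and $D(z)=\|n(z)\|^2$.

**Lemma 2.2.** *The function $r$ is $2$-Lipschitz. If $p=P(x-Ax)$, then*
$$\langle Ap,p-y\rangle\le r(x)\|p-y\|,\qquad\forall y\in S.$$

*Proof.* The first claim holds because $P(I-A)$ is nonexpansive. For the second, $\langle x-Ax-p,p-y\rangle\ge0$ gives $\langle Ap,p-y\rangle\le\langle(I-A)x-(I-A)p,p-y\rangle$. □

Define $\sigma(z,z')=\langle n(z)-n(z'),Pz-Pz'\rangle$. This is the sum of the nonnegative numbers $\langle n(z),Pz-Pz'\rangle$ and $\langle n(z'),Pz'-Pz\rangle$, so
$$0\le\langle n(z),Pz-Pz'\rangle\le\sigma(z,z').\tag{2.1}$$

**Lemma 2.3.** *For $z_1,z_2,z_3\in H$, put $w=z_1-2z_2+z_3$, $\hat n=2n(z_2)-n(z_1)$ and $\Sigma=\sum_{i<j}\sigma(z_i,z_j)$. Then*
$$\big|D(z_3)-\|\hat n\|^2-2\langle\hat n,w\rangle\big|\le\|w\|^2+28\Sigma.$$

*Proof.* Write $w=a+b$, where $a=n(z_1)-2n(z_2)+n(z_3)$ and $b=Pz_1-2Pz_2+Pz_3$. The coefficients in $b$ sum to zero, so (2.1) gives $|\langle n(z_i),b\rangle|\le2\Sigma$ for each $i$. Hence $|\langle\hat n,b\rangle|\le6\Sigma$ and $|\langle a,b\rangle|\le8\Sigma$. The latter implies $\|a\|^2\le\|w\|^2+16\Sigma$. Since $n(z_3)=\hat n+a$, the expression to be estimated equals $\|a\|^2-2\langle\hat n,b\rangle$. □

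A *regularization with parameter* $\gamma\ge1$ is a mapping $M=A+\gamma^{-2}I-b$ with $b\in H$. Let $x_M$ be the point of $VI(S,M)$, and set
$$\|(x,y)\|_\gamma=\|x\|+\gamma\|y\|,\qquad E_M(x,y)=\|(x,y)-(x_M,Mx_M)\|_\gamma.$$
The next lemma is a crude form of an estimate in [8].

**Lemma 2.4.** *The mapping $\Phi=2(I+\gamma M)^{-1}-I$ is $(1-\frac{2}{5\gamma})$-Lipschitz.*

*Proof.* Let $z=x+\gamma Mx$, $z'=x'+\gamma Mx'$ and $t=\langle Mx-Mx',x-x'\rangle$. Since $t\ge\|Ax-Ax'\|^2+\gamma^{-2}\|x-x'\|^2$, we have $\|x-x'\|^2\le\gamma^2t$ and $\|Mx-Mx'\|^2\le2t$. Thus $\|z-z'\|^2\le5\gamma^2t$, and
$$\|\Phi z-\Phi z'\|^2=\|z-z'\|^2-4\gamma t\le\Big(1-\frac4{5\gamma}\Big)\|z-z'\|^2.\qquad\square$$

**Lemma 2.5.** *Let $M_0=A+\mu I-b$ with $\mu\ge0$, let $x_0\in VI(S,M_0)$, and let $\|u-x_0\|\le\rho$. Suppose $M=M_0+\nu(I-u)$, where $\nu>0$ and $\mu+\nu=\gamma^{-2}\le1$. Then*
$$\|x_M-u\|\le\rho,\qquad\|x_M-x_0\|\le\rho,$$
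$$\|(M-A)x_M-(M_0-A)x_0\|\le\gamma^{-2}\rho,\qquad E_M(x_0,M_0x_0)\le\tfrac52\rho.$$

*Proof.* Adding the two variational inequalities gives
$$\|Ax_M-Ax_0\|^2\le\langle M_0x_M-M_0x_0,x_M-x_0\rangle\le\nu\langle u-x_M,x_M-x_0\rangle.$$
So the last inner product is nonnegative, which proves the first two bounds. It is also at most $\rho^2/4$, whence $\|Ax_M-Ax_0\|\le\rho/(2\gamma)$. The vector in the third bound is $\mu(x_M-x_0)+\nu(x_M-u)$. Finally, $E_M(x_0,M_0x_0)\le\rho+\rho/2+\rho/\gamma$. □

## 3. Iterative algorithm and convergence estimates

In this section (H1)–(H4) hold with $\beta=L=1$. The method has three layers. The first approximates a projection, using tests only to measure a distance.

**Algorithm 3.1** (inner loop). Input: $z\in H$, $\delta>0$ and a guess $\hat D\in\mathbb R$.

*Step 1.* Find the least integer $i\ge1$ that passes the test $\|z-Pz\|\le\delta\sqrt i/2$. To do so, start at a positive integer nearest to $4\hat D/\delta^2$, move by $1,2,4,\dots$ until $i$ is bracketed, and bisect. Put $\tilde D=i\delta^2/4$.

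*Step 2.* For $j=1,2,\dots$, compute $\tilde v_j$ within $\delta/(4j)$ of the point $v_j\in VI(C,B+(I-z)/j)$. Stop when
$$\max\Big\{\|\tilde v_j-z\|-\frac{\delta}{4j},\,0\Big\}^2\ge\tilde D-\frac{\delta^2}2.$$
Return $\tilde D$, $\tilde p=\tilde v_j$ and $\tilde n=z-\tilde p$.

**Algorithm 3.2** (one cycle). Input: a regularization $M$ with integer parameter $\gamma$, a number $\rho>0$ and a pair $(x,y)$.

*Step 1.* Put $\ell=25\gamma$, $\delta=\rho/(80\ell)$ and $z_0=x-\gamma y$.

*Step 2.* For $k=0,\dots,\ell$, apply Algorithm 3.1 to $(z_k,\delta,\hat D_k)$ to obtain $\tilde D_k,\tilde p_k,\tilde n_k$. If $k<\ell$, compute a point $z_{k+1}$ within $\delta$ of $\frac12\big(z_k+\Phi(2\tilde p_k-z_k)\big)$. The guesses are $\hat D_0=\hat D_1=\hat D_2=0$ and, for $k\ge3$,
$$\hat D_k=3\tilde D_{k-1}-3\tilde D_{k-2}+\tilde D_{k-3}+2\langle2\tilde n_{k-1}-\tilde n_{k-2},w_{k-1}\rangle-2\langle2\tilde n_{k-2}-\tilde n_{k-1},w_{k-2}\rangle,\tag{3.1}$$
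where $w_j=z_{j+1}-2z_j+z_{j-1}$.

*Step 3.* Replace $(x,y)$ by $(\tilde p_\ell,-\tilde n_\ell/\gamma)$.

**Algorithm 3.3.** Input: $u\in H$, $R>0$ and an integer $m\ge0$. Put $(x,y)=(u,Au)$.

*Step 1.* For $i=0,\dots,m$, set $M=A+4^{-i}(I-u)$ and run a cycle with $\gamma=2^i$ and $\rho=32R$.

*Step 2.* For $i=1,\dots,m$, replace $M$ by $M+3\cdot4^{i-1-m}(I-x)$, using the current $x$. Then run a cycle with $\gamma=2^{m-i}$ and $\rho=32\cdot8^{-i}R$.

*Step 3.* Return $x$.

By Lemma 2.1(2), approximating $v_j$ and the values of $\Phi$ requires only free evaluations.

**Lemma 3.4.** *Algorithm 3.1 stops for every input. It uses $O\big(1+\log(1+|D(z)-\hat D|/\delta^2)\big)$ tests, and*
$$|\tilde D-D(z)|\le\delta^2,\qquad\|\tilde p-Pz\|=\|\tilde n-n(z)\|\le\delta.$$

*Proof.* We have $\tilde D-\delta^2/4\le D(z)\le\tilde D$. The starting integer is within $2+8|D(z)-\hat D|/\delta^2$ of $i$, which gives the count. By Lemma 2.1(3), $v_j\to Pz$, so Step 2 stops. The same lemma gives $\langle v_j-z,Pz-v_j\rangle\ge0$. At the stopping index, therefore,
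$$\|v_j-Pz\|^2\le D(z)-\|v_j-z\|^2\le\delta^2/2.$$
Hence $\|\tilde p-Pz\|\le\delta/\sqrt2+\delta/4<\delta$. □

**Lemma 3.5.** *If the input of a cycle satisfies $E_M(x,y)\le\rho$, then its output satisfies $E_M(x,y)\le\rho/32$.*

*Proof.* Let $F=\frac12(I+\Phi(2P-I))$ and $\bar z=x_M-\gamma Mx_M$. Then $P\bar z=x_M$, $F\bar z=\bar z$ and $\|z_0-\bar z\|\le\rho$. By Lemmas 2.4 and 3.4, $F$ is $(1-\frac1{5\gamma})$-Lipschitz and
$$z_{k+1}=Fz_k+\xi_k,\qquad\|\xi_k\|\le2\delta.\tag{3.2}$$
Since $10\gamma\delta=\rho/200$, induction yields
$$\|z_k-\bar z\|\le\rho\quad(0\le k\le\ell),\qquad\|z_\ell-\bar z\|\le\Big(\exp(-5)+\frac1{200}\Big)\rho<0.012\rho.\tag{3.3}$$
Both $P$ and $I-P$ are nonexpansive. So the output error is at most $2\|z_\ell-\bar z\|+2\delta\le0.025\rho$. □

**Lemma 3.6.** *If the input of a cycle satisfies $E_M(x,y)\le\rho$, then the cycle uses $O\big(\gamma+\log(2+\|Mx_M\|/\rho)\big)$ tests.*

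*Proof.* Keep the notation above, and put $g_k=Fz_k-z_k$ and $\sigma_{i,j}=\sigma(z_i,z_j)$.

*Step 1. An energy estimate.* We have $z_k+2g_k=\Phi(2P-I)z_k$, and $\Phi$ is nonexpansive. Moreover,
$$\|(2P-I)z_j-(2P-I)z_i\|^2=\|z_j-z_i\|^2-4\sigma_{i,j}.$$
It follows that
$$\langle g_j-g_i,z_j-z_i\rangle+\|g_j-g_i\|^2+\sigma_{i,j}\le0.\tag{3.4}$$
The same inequality for the pair $z_k,\bar z$ gives $\|g_k\|^2\le\|z_k-\bar z\|^2-\|Fz_k-\bar z\|^2$. By (3.2) and (3.3), $\|z_{k+1}-\bar z\|^2\le\|Fz_k-\bar z\|^2+4\delta\rho$. Hence
$$\sum_{k=0}^{\ell-1}\|g_k\|^2\le\rho^2+4\ell\delta\rho\le2\rho^2.\tag{3.5}$$

*Step 2. A weighted estimate for differences.* Fix $d\in\{1,2\}$ and put $G_k=g_k+\dots+g_{k+d-1}$. For $0\le k\le\ell-d$, let $a=g_{k+d}-g_k=G_{k+1}-G_k$. By (3.2), $z_{k+d}-z_k$ is within $4\delta$ of $G_k$. Also $2\langle a,G_k\rangle=\|G_{k+1}\|^2-\|G_k\|^2-\|a\|^2$. Thus (3.4) gives
$$\|G_{k+1}\|^2-\|G_k\|^2+\|a\|^2+2\sigma_{k,k+d}\le8\delta\|a\|\le\tfrac12\|a\|^2+32\delta^2.$$
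Multiply by $k+1$, sum by parts, and use (3.5):
$$\sum_{k=0}^{\ell-d}(k+1)\Big(\tfrac12\|g_{k+d}-g_k\|^2+2\sigma_{k,k+d}\Big)\le\sum_{k=0}^{\ell-d}\|G_k\|^2+32\ell^2\delta^2\le9\rho^2.$$
For $1\le j<\ell$ put $s_j=\|w_j\|^2+\sigma_{j-1,j}+\sigma_{j,j+1}+\sigma_{j-1,j+1}$. By (3.2), $\|w_j\|^2\le2\|g_j-g_{j-1}\|^2+32\delta^2$. Therefore
$$\sum_{j=1}^{\ell-1}js_j\le51\rho^2.\tag{3.6}$$

*Step 3. The prediction error.* Let $k\ge3$ and write $n_j=n(z_j)$. Apply Lemma 2.3 to the ordered triples $(z_{k-2},z_{k-1},z_k)$ and $(z_{k-1},z_{k-2},z_{k-3})$. Subtract the results, using
$$\|2n_{k-1}-n_{k-2}\|^2-\|2n_{k-2}-n_{k-1}\|^2=3D(z_{k-1})-3D(z_{k-2}).$$
This compares $D(z_k)$ with the right side of (3.1) evaluated at the exact values $D(z_j)$ and $n_j$. Replacing these by $\tilde D_j$ and $\tilde n_j$ changes that side by at most
$$7\delta^2+6\delta(\|w_{k-1}\|+\|w_{k-2}\|)\le25\delta^2+\|w_{k-1}\|^2+\|w_{k-2}\|^2.$$
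Altogether,
$$|D(z_k)-\hat D_k|\le25\delta^2+28(s_{k-1}+s_{k-2}).\tag{3.7}$$

*Step 4. The count.* Put $t_k=|D(z_k)-\hat D_k|/\delta^2$. Since $\rho=80\ell\delta$, (3.6) and (3.7) give $\sum_{k=3}^\ell kt_k=O(\ell^2)$. Now $1+t_k\le(\ell/k)(1+kt_k/\ell)$, so
$$\sum_{k=3}^\ell\log(1+t_k)\le\log\frac{\ell^\ell}{\ell!}+\frac1\ell\sum_{k=3}^\ell kt_k=O(\ell).$$
By Lemma 3.4, the indices $k\ge3$ cost $O(\gamma)$ tests in total. For $k\le2$ we have $D(z_k)\le(\rho+\gamma\|Mx_M\|)^2$. These three indices cost $O\big(\log(2\gamma)+\log(2+\|Mx_M\|/\rho)\big)$ tests. □

**Theorem 3.7.** *Assume (H1)–(H4) with $\beta=L=1$, and let $\operatorname{dist}(u,\Omega)\le R$. Algorithm 3.3 returns a point $x$ with*
$$r(x)\le11\cdot4^{-m}R,\qquad\|x-u\|\le4R.$$
*It uses at most $c_0\big(2^m+(m+1)\log(2+\|Au\|/R)\big)$ tests, where $c_0$ is an absolute constant.*

*Proof.* Choose $x^*\in\Omega$ with $\|x^*-u\|\le R$.

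In Step 1, Lemma 2.5 with $M_0=A$ gives $E_M(x^*,Ax^*)\le\frac52R$. We claim that before each cycle $(x,y)$ is within $7R$ of $(x^*,Ax^*)$ in the current norm $\|\cdot\|_\gamma$. Initially the distance is at most $2R$. If the claim holds, then $E_M(x,y)\le32R$, and the cycle reduces this error to at most $R$. The distance to $(x^*,Ax^*)$ is then at most $\frac72R$, and doubling $\gamma$ at most doubles it. This proves the claim. At the end of Step 1,
$$E_M(x,y)\le R,\qquad\|x_M-u\|\le R,\qquad\|(M-A)x_M\|\le4^{-m}R.$$

Suppose that $E_M(x,y)\le8^{1-i}R$ before the $i$th update in Step 2. The update halves $\gamma$. By Lemma 2.5 with center $x$, the error for the new mapping is at most $\frac72\,8^{1-i}R\le32\cdot8^{-i}R$. The cycle reduces it to at most $8^{-i}R$. The same lemma shows that the update moves $x_M$ by at most $8^{1-i}R$, and moves $(M-A)x_M$ by at most $4^{i-m}8^{1-i}R$. Summing these bounds, throughout Step 2 we have
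$$\|x_M-u\|\le3R,\qquad\|(M-A)x_M\|\le9\cdot4^{-m}R.$$

Since $x_M=P(x_M-Mx_M)$, we have $r(x_M)\le\|(M-A)x_M\|$. The output is within $8^{-m}R$ of the final $x_M$. Together with Lemma 2.2, this proves both estimates.

In each of the $2m+1$ cycles, $\|Mx_M\|\le\|Au\|+12R$ and $\rho\ge8^{-m}R$. The parameters $\gamma$ sum to less than $3\cdot2^m$. Lemma 3.6 and $(m+1)^2=O(2^m)$ now give the count. □

The next corollary reaches the limits specified in [6, Theorems 3.10 and 3.11], with no hypothesis on the iterates and no knowledge of $R$.

**Corollary 3.8.** *Assume (H1)–(H4) with $\beta=L=1$. Let $\Gamma$ be strongly monotone and Lipschitz, with known constants and free evaluations. There is a method whose outputs $x_n$ converge strongly to the point $x^*\in VI(\Omega,\Gamma)$ and satisfy $r(x_n)\le4^{-n}$. On each fixed instance, it produces $x_1,\dots,x_n$ with $o(2^n)$ tests.*

*Proof.* By Lemmas 2.1(2) and 3.4, the point of $VI(S,A+\Gamma/j)$ can be computed within $1/j$ using finitely many tests. Perform these computations in the order $j=1,2,\dots$, allowing a total of $n$ tests and at most $n$ completed points by stage $n$. Let $u_n$ be the last completed point, or $0$ if there is none. Lemma 2.1(3) gives $u_n\to x^*$.

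At stage $n$, try Algorithm 3.3 for $m=0,1,\dots$, with $u=u_n$ and $R=4^{m-n}/11$. Abandon a run if it would exceed the number of tests in Theorem 3.7. Accept its output $x$ as $x_n$ if $\|x-u_n\|\le4R$ and one further test confirms $r(x)\le4^{-n}$.

Acceptance occurs no later than the least $m=m_n$ for which $R\ge\|u_n-x^*\|$. Since $4^{m_n-n}\to0$, we get $x_n\to x^*$. Stage $n$ costs $O(2^{m_n}+n^3)=o(2^n)$ tests, with constants depending on the instance. Summing over the stages finishes the proof. □

## 4. Lower bounds

We keep $\beta=L=1$. Replacing each mapping $G$ by $x\mapsto tG(x/t)$ multiplies $R$ and the residuals by $t$. We may therefore choose a convenient value of $R$ in each proof.

Fix a linear, $1$-inverse-strongly monotone mapping $A$. A *state* is a pair $(K,\varphi)$ with the following properties. The set $K$ is nonempty, closed, convex and contained in the ball $\|x\|\le R$. The function $\varphi:H\to\mathbb R$ is convex, has zero set $K$, and satisfies $0\le\varphi\le\operatorname{dist}(\cdot,K)^2$. Such a function is locally bounded, hence continuous.

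A state defines the instance
$$T_i=I,\qquad B=I-\operatorname{prox}_\varphi,\qquad\text{where }\ \operatorname{prox}_\varphi x=\operatorname*{argmin}_v\big(\varphi(v)+\tfrac12\|v-x\|^2\big).$$
Here $B$ is monotone and $1$-Lipschitz, and $S=B^{-1}(0)=K$. By Lemma 2.1(1), the instance belongs to $\mathcal P(R)$.

**Lemma 4.1.** *Let $(K,\varphi)$ be a state and let $X\subset H$ be finite. Let $K'$ be nonempty, closed and convex, with $X\cap K\subset K'\subset K$. Then there is a state $(K',\varphi')$ with $\varphi'\ge\varphi$ and $\varphi'=\varphi$ on $\operatorname{prox}_\varphi(X)$. This operation preserves the values of $B$ on $X$.*

*If the operation is repeated with finite sets $X_1\subset X_2\subset\cdots$, then $(\bigcap K_j,\sup\varphi_j)$ is a state that has all the preserved values of $B$.*

*Proof.* The function $\varphi$ is differentiable with gradient zero at each point of $K$. Hence $\operatorname{prox}_\varphi x\in K$ only if $x\in K$. For $x\in X$, therefore, either $\operatorname{prox}_\varphi x=x\in K'$ or $\varphi(\operatorname{prox}_\varphi x)>0$. So we may take
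$$\varphi'=\max\{\varphi,\ \theta\operatorname{dist}(\cdot,K')^2\}$$
with a sufficiently small $\theta\in(0,1]$. Increasing a function without changing its value at its unique minimizer preserves that minimizer. Thus the proximal points of $X$ are unchanged.

For a sequence of operations, $K_\infty=\bigcap K_j$ is nonempty by weak compactness. The convex function $\sup\varphi_j$ has zero set $K_\infty$ and is at most $\operatorname{dist}(\cdot,K_\infty)^2$. Its values at the preserved proximal points are unchanged, so the same argument applies. □

In both proofs below we simulate a method, starting from $\varphi=\operatorname{dist}(\cdot,K)^2$. To *shrink* $K$ means to apply Lemma 4.1, with $X$ the set of points at which $B$ has been evaluated so far.

**Theorem 4.2.** *Let $\dim H\ge4q+5$. If a deterministic method $\varepsilon$-solves $\mathcal P(R)$ with at most $q$ exact projections, then*
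$$\varepsilon>\frac R{4(q+1)^2}.$$

*Proof.* Take $R=\sqrt{4q+5}$. Let $A$ be the orthogonal projection onto a closed subspace $V$ with $\dim V\ge2q+2$ and $\dim V^\perp\ge2q+3$. Fix a unit vector $e\in V^\perp$.

After $k\le q+1$ projection calls, at points $z_1,\dots,z_k$, we will have chosen orthonormal vectors $a_1,\dots,a_k\in V$ and $e,b_1,\dots,b_k\in V^\perp$. We will also have numbers $\zeta_1,\dots,\zeta_k\in[0,1]$ and a nondegenerate closed interval $J\subset[0,1]$. Put
$$v_i=2(b_1+\dots+b_{i-1})+a_i+b_i+\zeta_ie,\qquad W_k=\operatorname{conv}\{v_1,\dots,v_k\},$$
$$L_k=\operatorname{span}\{e,a_i,b_i,z_i:i\le k\},\qquad U_k=\{y\in2(b_1+\dots+b_k)+L_k^\perp:\|y\|^2\le4q+4\}.$$
The current set is
$$K=\operatorname{conv}\big(W_k\cup(U_k+Je)\big).$$
It is weakly compact and lies in the ball of radius $R$. Initially $W_0=\emptyset$, $L_0=\mathbb Re$ and $J=[0,1]$. We maintain the invariant $X\cap K\subset W_k$.

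*Step 1. Evaluation of $B$ at $x$.* If $x\in K\setminus W_k$, write $x$ as a convex combination
$$x=\sum_i\lambda_iv_i+s(y+\zeta e),\qquad y\in U_k,\quad\zeta\in J,\quad s>0.$$
Then $\lambda_i=\langle x,a_i\rangle$, so $x$ determines $s$, and $\langle x,e\rangle$ determines $\zeta$. Replace $J$ by a nondegenerate closed subinterval that omits $\zeta$, and shrink $K$ accordingly. Now $x\notin K$. In all cases, answer with the current value $Bx$. The invariant is preserved.

*Step 2. The $k$th projection call.* Choose unit vectors $a_k\in V$ and $b_k\in V^\perp$ orthogonal to $L_{k-1}$ and to $z_k$. The dimensions allow this. Let $\zeta_k$ be the midpoint of $J$, and answer $p_k=P_{W_k}z_k$. Replace $J$ by a half on which $(\zeta-\zeta_k)\langle z_k-p_k,e\rangle\le0$. The point $v_k$ belongs to the old $K$, and $U_k\subset U_{k-1}$, so we may shrink to the new $K$.

For $y\in U_k$ and $\zeta\in J$, there is $w\in L_k^\perp$ with
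$$y+\zeta e-v_k=(b_k-a_k)+w+(\zeta-\zeta_k)e.$$
Both $z_k$ and $p_k$ are orthogonal to $b_k-a_k$ and to $w$. Hence
$$\langle z_k-p_k,y+\zeta e-p_k\rangle\le\langle z_k-p_k,v_k-p_k\rangle\le0.$$
Thus $p_k=P_Kz_k$. This answer stays correct, because all later sets lie between $W_k$ and $K$.

*Step 3. The output.* Every finite part of the simulation is a true run on the current instance, so at most $q$ projections are requested. If the simulation never ended, Lemma 4.1 would give an instance on which the method never stops. So the method returns a point $x$.

Treat $x-Ax$ as one more projection call, and let $k\le q+1$ be the total number of calls. For the resulting instance, write $p=P_S(x-Ax)=\sum_{i\le k}\lambda_iv_i$ as a convex combination. Take $y=2(b_1+\dots+b_k)+\zeta e\in S$ with $\zeta\in J$. Then
$$\langle Ap,p-y\rangle=\sum_i\lambda_i^2\ge\frac1k,\qquad\|p-y\|^2\le\max_i\|v_i-y\|^2\le4k-1.$$
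By Lemma 2.2,
$$\frac\varepsilon R\ge\frac{r(x)}R\ge\frac1{(q+1)\sqrt{(4q+3)(4q+5)}}>\frac1{4(q+1)^2}.\qquad\square$$

**Theorem 4.3.** *Let $H$ be infinite-dimensional. If a deterministic method $\varepsilon$-solves $\mathcal P(R)$ with at most $q$ arbitrary yes/no questions, then*
$$\varepsilon>\frac R{8(q+1)^2+4}.$$

*Proof.* Put $m=q+1$ and $R=\sqrt{2m+1}$. Suppose that $\varepsilon\le R/(8m^2+4)$.

*Step 1. The instances.* Choose an orthonormal family consisting of a vector $e$, vectors $e_s$ indexed by the nonempty binary words of length at most $m$, and vectors $f_\omega$ indexed by $\omega\in\{0,1\}^m$. Define a skew linear operator $\Lambda$ by
$$\Lambda e_{s0}=e_{s1},\qquad\Lambda e_{s1}=-e_{s0}\qquad(0\le|s|<m),$$
with $\Lambda=0$ on the orthogonal complement of the $e_s$. Since $\|\Lambda\|\le1$, the mapping
$$A=\frac{I+2m\Lambda}{1+4m^2}$$
is $1$-inverse-strongly monotone and $(1+4m^2)^{-1}$-strongly monotone.

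Let $x_\omega$ be the sum of $\sqrt m f_\omega$ and of the $e_s$ over all nonempty prefixes $s$ of $\omega$. Then $\|x_\omega\|^2=2m$. If $\omega<\omega'$ lexicographically, then
$$0\le\langle x_\omega,x_{\omega'}\rangle\le m-1,\qquad\langle\Lambda x_\omega,x_{\omega'}\rangle=1.$$
Indeed, only the first position at which the words differ contributes to the second inner product. Consequently,
$$\langle Ax_\omega,x_{\omega'}-x_\omega\rangle\ge0,\qquad\|x_\omega-x_{\omega'}\|>R.\tag{4.1}$$

Put $Y_\omega=\operatorname{conv}\{x_{\omega'}:\omega'\ge\omega\}$. Suppose $S=Y_\omega+Je$, where $J\subset[0,1]$ is a nonempty closed interval. By (4.1), the solution is $x^*=x_\omega+(\min J)e$. For $p=P_S(x-Ax)$, Lemma 2.2 gives
$$\frac{\|p-x^*\|^2}{1+4m^2}\le\langle Ap,p-x^*\rangle\le r(x)\|p-x^*\|.$$
Thus $r(x)\le\varepsilon$ implies $\|x-x^*\|\le(4m^2+2)\varepsilon\le R/2$. Say that $x$ *hits* $\omega$ if $\operatorname{dist}(x,x_\omega+\mathbb Re)\le R/2$. Every correct output for this set $S$ hits $\omega$. By (4.1), no point hits two words.

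*Step 2. The simulation.* Run $2^q$ copies of the method in rotation, one action at a time, giving each copy a different string of $q$ answers to its questions. Discard a copy if its rule becomes undefined or it asks too many questions.

Maintain a common state with $K=Y_\omega+Je$, starting from the first word and $J=[0,1]$. Before answering an evaluation of $B$ at $x$, replace $J$ by a nondegenerate closed subinterval that omits $\langle x,e\rangle$, and shrink $K$. Hence $X\cap K=\emptyset$ at all times. Whenever an output already produced by some copy hits the current word, pass to the next word and shrink $K$.

There are at most $2^q<2^m$ outputs. So the simulation eventually stays at a word $\omega$ that no output ever hits. By Lemma 4.1, the final or limiting state is an instance with $S=Y_\omega+J_\infty e$ for which all evaluations were answered correctly. One of the copies received the true answers to its questions on this instance. That copy must stop with an output that hits $\omega$, a contradiction. □

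*Proof of Theorem 1.2.* Apply Theorem 3.7 with $u=0$ and the least $m$ such that $11\cdot4^{-m}R\le\varepsilon$. This uses $O(\sqrt{R/\varepsilon})$ tests. A test is a yes/no question, and it can also be answered from one projection. Hence the upper bound holds for all three oracles.

For the same reason, Theorems 4.2 and 4.3 give $Q+1>\sqrt{R/(12\varepsilon)}$ in all three cases. When $\varepsilon\le R/48$ the right side is at least $2$, so $Q>\frac12\sqrt{R/(12\varepsilon)}>\frac17\sqrt{R/\varepsilon}$. □
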